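\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The Complexity of Nonparametric ML Estimation for Censored and Truncated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turnbull's nonparametric MLE applies to failure times that are both censored and truncated. Truncation can make the likelihood multimodal, so that EM-type algorithms lose their global convergence. We determine, for every combination of censoring and truncation types, whether the global maximum can be computed efficiently. There are only two possibilities. For an explicit list of designs, the log-likelihood of $n$ units can be maximized to within $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. The list includes multimodal problems, where supermodularity takes the place of concavity. For every other design, it is NP-hard to come within $n^{1-\gamma}$ of the maximum for any fixed $\gamma>0$, or to tell whether the estimated distribution function at a given time is near zero or near one. Maximization remains hard for data generated by the model. Nevertheless, an error of $o(n)$ is attainable in polynomial time for arbitrary data. Under the exponential time hypothesis, the best such error for each hard design is $n/(\log n)^{\Theta(1)}$.
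\end{abstract}

\noindent
{\it Keywords:} double truncation; dynamic programming; global maximization; interval censoring; NP-hardness; NPMLE; supermodularity; Turnbull estimator.

\section{Introduction}
The nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1976) is the standard estimator of a distribution function from censored and truncated data. Without truncation, the problem is one of mixture proportions, and the log-likelihood is concave. Fast, globally convergent methods then include the hybrid algorithm of Wellner and Zhan (1997) and the cocktail algorithm of Yu (2010). Concavity also holds, after a change of parameters, when all truncation is on the same side, or when there is no censoring (the setting of Efron and Petrosian 1999). Work on truncated data has dealt with the support of the NPMLE (Frydman 1994), its existence (Hudgens 2005; Xiao and Hudgens 2019), and local ascent by EM or gradient projection (Turnbull 1976; Pan and Chappell 1998). ML estimation is known to be NP-hard in some other models, such as Gaussian mixtures in high dimension (Tosh and Dasgupta 2018). For Turnbull's univariate problem, we know of no earlier hardness result, and of no polynomial-time global algorithm beyond the concave cases.

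Yu (2010) closes by asking for extensions of his algorithms to truncated data. We find exactly when an efficient method with a global guarantee can exist. First, several nonconcave likelihoods turn out to be supermodular, either in the distribution function or in the hazards. They can therefore be maximized globally. Secondly, every remaining design, apart from two degenerate families, can encode the independent set problem. Thirdly, the ordering of the time axis always allows the maximal log-likelihood per unit to be approached in polynomial time, at a rate that cannot be improved beyond a power of $\log n$. We borrow three general techniques: discretization of supermodular problems (Ishikawa 2003; Bach 2019), randomly shifted dyadic partitions (Arora 1998), and trimming of dynamic programs (Ibarra and Kim 1975).

Section~2 defines the designs and states the classification. Section~3 gives algorithms for the easy designs. Section~4 proves that the others are hard, and then treats data drawn from the model. Section~5 presents the algorithm for arbitrary data. Section~6 discusses limitations and open questions. Two auxiliary proofs are placed in the appendix.

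\section{Censoring and Truncation Designs}
\subsection{The Likelihood}
Each of $n$ units is sampled conditionally on its failure time lying in a truncation window, and the failure time is known only to lie in a subinterval of that window. The end points divide the time axis into $m\leq 4n+1$ cells, an exactly observed time being a cell by itself. We record a unit as a quadruple of integers
$$(c,a,b,d),\qquad 0\leq c\leq a<b\leq d\leq m.$$
Its window consists of cells $c+1,\ldots,d$, and its failure time lies in one of the cells $a+1,\ldots,b$. Conversely, any list of quadruples is a data set for a failure time with values in $\{1,\ldots,m\}$.

Let $p_j$ be the mass of cell $j$, and put $F_j=p_1+\cdots+p_j$, with $F_0=0$. We use $\mathbf p$ and $F$ interchangeably. The log-likelihood is
\begin{equation}
\label{llike}
l(\mathbf p)=\sum_{i=1}^n\log\frac{F_{b_i}-F_{a_i}}{F_{d_i}-F_{c_i}},
\end{equation}
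defined on the set $\Theta$ of probability vectors for which all numerators are positive. Its supremum $l^*$ need not be attained. The uniform vector shows that $-n\log m\leq l^*\leq 0$. We call $\mathbf p\in\Theta$ an {\it $\epsilon$-maximizer} if $l(\mathbf p)\geq l^*-\epsilon$. This is the guarantee that the usual stopping rule provides for untruncated data.

A second form of (\ref{llike}) will be useful. Put $\Lambda_j=-\log(1-F_j)$ and $\psi(t)=-\log(1-e^{-t})$, with $\Lambda_m=\infty$ and $\psi(\infty)=0$. If $p_m>0$, a unit contributes
\begin{equation}
\label{haz}
-(\Lambda_a-\Lambda_c)-\psi(\Lambda_b-\Lambda_a)+\psi(\Lambda_d-\Lambda_c).
\end{equation}
The function $\psi$ is decreasing and convex, with
\begin{equation}
\label{psi}
e^{-t}\leq\psi''(t)=\frac{1}{4\sinh^2(t/2)}\leq t^{-2},\qquad t>0.
\end{equation}

\subsection{A Small Example}
Take $m=4$ and eight units: two copies of $(0,0,1,2)$, three of $(2,3,4,4)$, and one each of $(0,0,1,4)$, $(0,3,4,4)$ and $(0,1,3,4)$. The likelihood is
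$$\left(\frac{p_1}{p_1+p_2}\right)^2\left(\frac{p_4}{p_3+p_4}\right)^3p_1p_4(p_2+p_3).$$
On the face $p_2=0$ it equals $p_1(1-p_1)^2h^4(1-h)$, where $h=p_4/(p_3+p_4)$. The unique maximizer on this face is $(1/3,0,2/15,8/15)$. There, moving mass from cell 3 to cell 2 changes $l$ at rate $-3/2$, so this is a strict local maximum. Similarly $(1/2,1/6,0,1/3)$ is the unique maximizer on the face $p_3=0$, and the reverse move has rate $-6$. The two local maxima have likelihoods $0.0121$ and $0.0156$, and they estimate $F_2$ by $1/3$ and $2/3$. Thus a check of first derivatives no longer certifies a global maximum.

\subsection{The Classification}
A {\it type} consists of one truncation entry and one censoring entry of Table~1, so there are sixteen types. A {\it design} is a set of types. It {\it admits} a unit if the unit satisfies both restrictions of at least one of its types. A data set of the design is a list of admitted units.

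\begin{table}[ht]
\caption{Restrictions on a unit $(c,a,b,d)$.}
\begin{center}
\begin{tabular}{llcll}
\hline
\multicolumn{2}{c}{Truncation} & & \multicolumn{2}{c}{Censoring}\\
\hline
none & $c=0,\ d=m$ & & exact & $b=a+1$\\
left & $d=m$ & & right & $b=d$\\
right & $c=0$ & & left & $a=c$\\
double & unrestricted & & interval & unrestricted\\
\hline
\end{tabular}
\end{center}
\end{table}

Call a design {\it easy} if it satisfies at least one of the following conditions, and {\it hard} otherwise.
\begin{description}
\item[E1] No type is doubly truncated.
\item[E2] Each type is exact, or is right censored with left or no truncation.
\item[E3] Each type is exact, or is left censored with right or no truncation.
\item[E4] All types are right censored, or all are left censored.
\end{description}

\begin{theorem}
\label{main}
{\rm (i)} For an easy design, an $\epsilon$-maximizer can be computed deterministically in time polynomial in $n$ and $1/\epsilon$.

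{\rm (ii)} For a hard design and any fixed $\gamma>0$, computing an $n^{1-\gamma}$-maximizer is NP-hard. Under the exponential time hypothesis, there is a constant $C$ such that no polynomial-time algorithm computes an $n/(\log n)^C$-maximizer.

{\rm (iii)} For arbitrary data, an $O\big(n(\log\log n)^2/\log n\big)$-maximizer can be computed deterministically in polynomial time.
\end{theorem}

For instance, pooling a left truncated sample with a right truncated one is easy under any censoring. The example of Section~2.2 is of this kind. Doubly truncated exact data remain easy when pooled with an ordinary right censored cohort, but become hard when pooled with current status data. A doubly truncated sample is also hard by itself if some of its units are right censored, or if each unit is inspected only once.

\section{Global Algorithms for the Easy Designs}
\subsection{Maximization on a Grid}
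Let $0<\epsilon\leq 1$. Although the supremum may be approached only as some masses tend to zero, they need not be extremely small.

\begin{proposition}
\label{range}
Every data set has an $\epsilon$-maximizer with $p_j\geq\mu$ for all $j$, where $\mu=m^{-1}\{\epsilon/(2nm)\}^m$.
\end{proposition}

Put $\delta=\log(1+1/\lceil 3nm/\epsilon\rceil)$, so that $\delta\leq\epsilon/(3nm)$. Let $\mathcal G=\{-H\delta,\ldots,-\delta,0,\delta,\ldots,H\delta\}$, where $H$ is an integer, polynomial in $n$ and $1/\epsilon$, with $H\delta\geq 1+\log(1/\mu)$. Recall that a function $g$ is {\it supermodular} if
$$g(x\vee y)+g(x\wedge y)\geq g(x)+g(y),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This property is preserved by sums and by increasing transformations of the coordinates. Every function of a single coordinate has it.

\begin{proposition}
\label{super}
Let $\mathcal L$ be either $\mathcal G^{m-1}$ or its subset of strictly increasing vectors. Suppose $g$ is supermodular on $\mathcal L$, and $e^{g(x)}$ is a rational number computable in time polynomial in $n$ and $1/\epsilon$. Then $g$ can be maximized to within $\epsilon$ in time polynomial in $n$ and $1/\epsilon$.
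\end{proposition}

Both propositions are proved in Appendix~A. It remains to choose coordinates in which $l$ is supermodular.

\paragraph{\it Algorithm 1}
\begin{description}
\item[Step 1] Under E1, put $x_j=\log\{F_j/(1-F_j)\}$, $1\leq j<m$, and let $\mathcal L$ consist of the strictly increasing vectors in $\mathcal G^{m-1}$. Under E2, put $x_j=\log\{h_j/(1-h_j)\}$, where $h_j=p_j/(1-F_{j-1})$ is the hazard, and let $\mathcal L=\mathcal G^{m-1}$.
\item[Step 2] Maximize $l$ over $x\in\mathcal L$ to within $\epsilon$, using Proposition~\ref{super}.
\end{description}

\subsection{Validity of the Algorithm}
\begin{proof}[Proof of Theorem~\ref{main}(i)]
Since $e^\delta$ is rational, the likelihood at a grid point is a rational number computable in polynomial time. Under E1 and E2, we show that $l$ is supermodular, and that the vector of Proposition~\ref{range} can be rounded into $\mathcal L$ at a loss of at most $\epsilon$. Algorithm~1 then returns a $3\epsilon$-maximizer. In either coordinate system, that vector has $|x_j|\leq\log(1/\mu)$.

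Assume E1. Each denominator in (\ref{llike}) is $F_d$ or $1-F_c$, and so involves at most one coordinate. Each term $\log(F_b-F_a)$ is supermodular, because its mixed derivative $(F_b-F_a)^{-2}$ is positive. Hence $l$ is supermodular in $F$, and therefore in $x$. Round $x_1$ and each increment $x_{j+1}-x_j$ upward to a multiple of $\delta$. No difference $x_b-x_a$ with $a<b$ decreases, and no coordinate moves by more than $m\delta\leq 1$. For $0<a<b<m$,
$$F_b-F_a=F_b(1-F_a)\left(1-e^{-(x_b-x_a)}\right).$$
Both $\log F_j$ and $\log(1-F_j)$ are 1-Lipschitz in $x_j$. Each unit therefore loses at most $3m\delta\leq\epsilon/n$.

Assume E2. Put $\lambda_j=-\log(1-h_j)$, which is increasing in $x_j$, and note that $\Lambda_j=\lambda_1+\cdots+\lambda_j$. The first term of (\ref{haz}) is linear in $\lambda$. The second involves at most one coordinate, because $b=a+1$ or $b=m$. The third is zero or a convex function of $\lambda_{c+1}+\cdots+\lambda_d$, and so has nonnegative mixed derivatives. Hence $l$ is supermodular. Round each $x_j$ to the grid. Every $\log h_j$ and $\log(1-h_j)$ moves by at most $\delta$, so every $\log p_j$ moves by at most $m\delta$. Each unit loses at most $2m\delta\leq\epsilon/n$.

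Reversing the time axis reduces E3 to E2. Under E4, we may likewise suppose that $b=d$ for all units. Take $p_j\propto R^j$ with $R=\lceil 2n/\epsilon\rceil$. Each ratio in (\ref{llike}) is at least $1-1/R$, and so $l\geq-\epsilon$.
\end{proof}

\section{The Hard Designs}
A window that is bounded on both sides contributes $-\log(F_d-F_c)$, whose mixed derivative is negative. We use such terms to represent the edges of a graph. Further units hold some of the $F_j$ nearly fixed, so that the others range over a box.

\subsection{Pinning the Distribution Function}
Either of the following two families of units can be used for this purpose:
$$\text{(A)}\quad (0,0,j,m)\ \text{ and }\ (0,j,m,m);\qquad\quad \text{(B)}\quad (0,0,1,m)\ \text{ and }\ (0,j,k,k).$$
Here $0<j<k\leq m$. Note that both families contain the units $(0,j,m,m)$.

\begin{proposition}
\label{cases}
After reversing time if necessary, a hard design admits family (A) or family (B). It also admits all exact units or all right censored units.
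\end{proposition}
\begin{proof}
Since E1 fails, some type is doubly truncated. If it is interval censored, every unit is admitted. Suppose it is right censored. Since E4 fails, another type is not right censored, and any such type admits $(0,0,1,m)$. Thus (B) is admitted. The left censored case follows by reversing time.

We may now assume that the only doubly truncated type is exact. If some type is right truncated and right censored, then (B) is admitted. A left truncated, left censored type is handled by reversing time. If neither occurs, the failure of E2 gives a left or interval censored type, and the failure of E3 gives a right or interval censored type. Together they admit (A).
\end{proof}

Declare some indices to be {\it pinned}, including $0$, $1$ and $m$, and the rest to be {\it free}, with no two free indices adjacent. Give the pinned indices strictly increasing targets $f_j$ that are multiples of $1/Q$, where $Q$ is an integer, $f_0=0$ and $f_m=1$. Let $\mathcal B$ be the box in which $F_j=f_j$ for pinned $j$, and $f_{j-1}\leq F_j\leq f_{j+1}$ for free $j$. Write $\bar F$ for the coordinatewise projection of $F$ onto $\mathcal B$.

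\begin{proposition}
\label{pin}
Let $g$ be the log-likelihood of $N\geq1$ units, each of which has $F_b-F_a\geq 1/Q$ throughout $\mathcal B$. Let $0<\epsilon\leq 1$ and $\xi=\epsilon/(8NQ)$. In time polynomial in $N$, $Q$ and $1/\epsilon$, one can add units from either chosen family so that the NPMLE exists and every $\epsilon$-maximizer $F$ satisfies
\begin{equation}
\label{pinned}
\max_j|F_j-\bar F_j|\leq\xi,\qquad g(\bar F)\geq\max_{\mathcal B}g-3\epsilon.
\end{equation}
The same holds with probability at least $0.95$ if the added units are independent current status observations, drawn from any member of $\mathcal B$, with a suitable polynomial number inspected at each interior pinned index.
\end{proposition}
\begin{proof}
Put $G=N\log Q+2$, and let $M$ be the least multiple of $Q$ exceeding $20m^2(NQ+2)/\xi^2$. The log-likelihood $l_0$ of the added units will depend only on the pinned coordinates. We arrange that it has a maximizer $f'$, and that
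\begin{equation}
\label{stiff}
l_0(F)\geq l_0(f')-G\quad\Longrightarrow\quad |F_j-f_j|\leq\xi\ \text{ for all pinned }j.
\end{equation}
Below, $j$ runs over the interior pinned indices.

For family (A), add $Mf'_j$ copies of $(0,0,j,m)$ and $M(1-f'_j)$ copies of $(0,j,m,m)$, where $|f'_j-f_j|\leq\xi/2$. We may take $f'=f$. If instead $f'_j$ is a binomial proportion with mean $f_j$, Chebyshev's inequality gives these bounds with probability at least $1-m/(M\xi^2)\geq0.95$. By Pinsker's inequality, $l_0(f')-l_0(F)\geq 2M\sum_j(F_j-f'_j)^2$, and (\ref{stiff}) follows.

For family (B), let $j^+$ be the next pinned index after $j$, and put $\rho_j=F_j/F_{j^+}$. Add $M$ copies of $(0,0,1,m)$ and $M_j=\lceil M(f_{j^+}-f_j)/f_j\rceil$ copies of $(0,j,j^+,j^+)$. Since $F_1=\prod_j\rho_j$,
$$l_0=\sum_j\{M\log\rho_j+M_j\log(1-\rho_j)\}.$$
The maximizing value $M/(M+M_j)$ of $\rho_j$ is within $1/M$ of $f_j/f_{j^+}$. By Pinsker's inequality, the hypothesis of (\ref{stiff}) puts $\rho_j$ within $\sqrt{G/(2M)}$ of this value. Each pinned $F_j$ is a product of at most $m$ of these ratios, so $|F_j-f_j|\leq m\{1/M+\sqrt{G/(2M)}\}\leq\xi$.

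Starting in $\mathcal B$, a move of at most $\xi$ in each coordinate changes each numerator and denominator of $g$ by a relative amount at most $2Q\xi\leq 1/4$. It therefore changes $g$ by at most $8NQ\xi=\epsilon$. Take a maximizer of $g$ on $\mathcal B$, move its pinned coordinates to $f'$, and clip each free coordinate to lie between its neighbors. This shows that
$$l^*\geq l_0(f')+\max_{\mathcal B}g-\epsilon.$$
Now let $F$ be an $\epsilon$-maximizer. Since $g(F)\leq0$ and $\max_{\mathcal B}g\geq-N\log Q$, implication (\ref{stiff}) applies. By monotonicity of $F$, it gives the first part of (\ref{pinned}). Since $l_0(F)\leq l_0(f')$, we have $g(F)\geq\max_{\mathcal B}g-2\epsilon$, which gives the second part.

Finally, on the set of $\epsilon$-maximizers all denominators are bounded away from zero, and all ratios are at least $e^{l^*-1}$. This set is thus a compact subset of $\Theta$, and the supremum is attained.
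\end{proof}

\subsection{Hardness of the Estimate}
The next theorem shows that the difficulty affects the estimate itself, and not just the value of the likelihood.

\begin{theorem}
\label{hard}
Fix a hard design and $0<\gamma<1/2$. Given a data set of this design for which the NPMLE exists, and an index $j$, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[\rm (a)] every $n^{1-\gamma}$-maximizer has $F_j\leq\gamma$;
\item[\rm (b)] every $n^{1-\gamma}$-maximizer has $F_j\geq1-\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
It is NP-hard to decide whether a graph on vertices $1,\ldots,r$ has an independent set of size $k$, where $1\leq k\leq r$ (Karp 1972). Add a vertex $0$ adjacent to all others, and let $\mathcal E$ be the enlarged edge set. For $z\in\{0,1\}^{r+1}$ define
$$\Phi(z)=\sum_{v=0}^rw_vz_v-(2r+1)\sum_{uv\in\mathcal E}z_uz_v,\qquad w_0=2k-1,\quad w_v=2\ \ (v\geq1).$$
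Every maximizer of $\Phi$ is the indicator of an independent set. Hence all maximizers have $z_0=0$ if the answer is yes, and all have $z_0=1$ if it is no.

{\it The box.} We may take $\gamma$ to be rational. Let $m=3r+5$ and $Q=\lceil m/\gamma\rceil$. The free indices are $j_v=3v+2$, $0\leq v\leq r$. The targets are $f_1=1/Q$, and $f_j=1-(m-j)/Q$ for pinned $j\geq3$. On $\mathcal B$ we have $0\leq\Lambda_j\leq\log Q$ for $j<m$. Increments of $\Lambda$ are at least as large as those of $F$, so $y_v=\Lambda_{j_v}$ ranges over an interval of length $\Delta_v\in[2/Q,\log Q]$. Rescale this interval by an increasing affine map to obtain a coordinate $z_v\in[0,1]$.

{\it The units.} We use three kinds of units. Their contributions on $\mathcal B$, up to constants, follow from (\ref{haz}):
$$\begin{array}{lll}
\text{vertex unit} & (j_v,\,j_v+1,\,j_v+2,\,j_v+2), & y_v+\psi(\Lambda_{j_v+2}-y_v);\\
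\text{slope unit} & (0,\,j_v,\,m,\,m), & -y_v;\\
\text{edge unit, }u<v & (j_u,\,j_u+1,\,j_u+2,\,j_v), & y_u+\psi(y_v-y_u).
\end{array}$$
A vertex unit is both exact and right censored, so Proposition~\ref{cases} shows that the first two kinds are admitted. If the exact edge unit is not admitted, we use the right censored unit $(j_u,j_u+1,j_v,j_v)$ instead. Its contribution has the extra term $-\psi(y_v-\Lambda_{j_u+1})$. All numerators are at least $1/Q$ on $\mathcal B$, so every unit has log-likelihood in $[-\log Q,0]$ there.

{\it The multiplicities.} At the corners of $\mathcal B$, an edge unit contributes $-\kappa_{uv}z_uz_v$ plus an affine function whose slopes are at most $\log Q$ in absolute value. Here
$$\kappa_{uv}=\iint\psi''(y_v-y_u)\,dy_u\,dy_v,\qquad Q^{-3}\leq\kappa_{uv}\leq2\log Q,$$
where the lower bound comes from (\ref{psi}). Put $W=3Q^5$. For each $uv\in\mathcal E$, take a number of edge units within one of $W(2r+1)/\kappa_{uv}$, and let $N_1$ be their total number. For each $v$, take $N_0=Q^3(N_1+W)$ vertex units.

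In the multilinear expression for the sum of these contributions at the corners, the coefficient $\theta_v$ of $z_v$ satisfies
$$\theta_v\geq N_0\Delta_v-N_1\log Q\geq 2Q^2W\geq Ww_v.$$
Take a number of slope units for $v$ within one of $(\theta_v-Ww_v)/\Delta_v$. All these multiplicities are polynomial in $r$ and computable in polynomial time.

Let $g$ be the resulting log-likelihood. The rounding errors total at most $(r+1)^2\log Q\leq Q^3$. Thus, for some constant $g_0$,
\begin{equation}
\label{corner}
|g(z)-g_0-W\Phi(z)|\leq Q^3,\qquad z\in\{0,1\}^{r+1}.
\end{equation}
Moreover, $g$ is convex in each coordinate separately. Indeed, only the extra edge terms are strictly concave, and their arguments are at least $1/Q$. By (\ref{psi}), $\partial^2g/\partial y_v^2\geq N_0/Q-N_1Q^2\geq0$.

{\it Reading off the answer.} Apply Proposition~\ref{pin} with $\epsilon=1$. Let $F$ be any 1-maximizer, and let $z$ be the coordinates of $\bar F$. Let $Z_v$ be independent Bernoulli variables with means $z_v$. Separate convexity gives $g(z)\leq E\,g(Z)$. Combining this with (\ref{pinned}) and (\ref{corner}), we obtain
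$$\max\Phi-E\,\Phi(Z)\leq(2Q^3+3)/W\leq Q^{-2}.$$
As $\Phi$ is integer valued, $Z$ maximizes $\Phi$ with probability at least $1-Q^{-2}$. So $z_0\leq Q^{-2}$ if the answer is yes, and $z_0\geq1-Q^{-2}$ if it is no. Accordingly, $F_2$ lies within $Q^{-2}\log Q+\xi\leq2/Q$ of $f_1$ or of $f_3$. That is, $F_2\leq\gamma$ or $F_2\geq1-\gamma$.

Let $n_0$ be the number of units used so far. Repeat each of them $R=n_0^{\lceil1/\gamma\rceil}$ times. This multiplies $l$ by $R$, and the new sample size $n=Rn_0$ satisfies $n^{1-\gamma}\leq R$. Every $n^{1-\gamma}$-maximizer for the new data is therefore a 1-maximizer for the old.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The first claim follows from Theorem~\ref{hard}. For the second, use the same construction with $\gamma=1/3$, so that $n_0\leq r^{C_0}$ for $r\geq2$ and some constant $C_0$. This time repeat each unit $R=3^{\lceil\sqrt r\rceil}$ times. Then $\log n\geq\sqrt r$, and $n/(\log n)^{2C_0}\leq R$. A polynomial-time algorithm with this error would solve the independent set problem in time $2^{O(\sqrt r)}$. The exponential time hypothesis excludes time $2^{o(r)}$ for that problem (Impagliazzo et al.\ 2001).
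\end{proof}

\subsection{Data Generated by the Model}
The data of Section~4.2 were chosen without regard to how well the model fits. We now show that a correct model does not remove the difficulty. An {\it experiment} specifies a distribution $\mathbf p^0$ and, for each unit, a window and a set of inspection indices within it. Failure times are drawn independently from $\mathbf p^0$, conditionally on the windows. The inspections divide each window into parts, and we observe the part containing the failure time.

\begin{theorem}
\label{model}
Fix $\gamma>0$. Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm returns an $n^{1-\gamma}$-maximizer with probability at least $1/2$ in every experiment. The probability is over both the data and the algorithm.
\end{theorem}
\begin{proof}
We use such an algorithm to find a maximum cut of a graph on vertices $1,\ldots,r$ with at least one edge. This problem is NP-hard (Garey et al.\ 1976). Put $s=r+1$, $\sigma=1/(100r^4)$, $Q=s/\sigma$ and $m=3r+1$. The free indices are $j_v=3v-1$, and the targets are $f_{j_v\pm1}=(v\pm\sigma)/s$. On $\mathcal B$ write $F_{j_v}=(v+y_v)/s$, with $|y_v|\leq\sigma$. Let the true distribution be given by $y=0$.

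For each edge $u<v$, put $D=v-u$. Sample $D^2$ units with window limits $(c,d)=(j_u,j_v)$, another $Du$ with limits $(0,j_u)$, and another $D(s-v)$ with limits $(j_v,m)$. Observe them all exactly. There are $Ds\leq r^2$ units per edge, and at most $r^4/2$ in total. Each falls in a cell bounded by a free index with probability at most $2\sigma$. With probability at least $0.99$, none does.

In that event, all numerators are constant on $\mathcal B$ and are at least $1/Q$. Up to a constant, the edge $uv$ contributes
$$-D^2\log\Big(1+\frac{y_v-y_u}{D}\Big)-Du\log\Big(1+\frac{y_u}{u}\Big)-D(s-v)\log\Big(1-\frac{y_v}{s-v}\Big)$$
to the log-likelihood $g$. This is convex in $y$, and its linear terms cancel. Since $|\log(1+t)-t+t^2/2|\leq|t|^3$ for $|t|\leq1/2$, it is within $6r\sigma^3$ of
$$\frac{(y_v-y_u)^2}{2}+\frac{Dy_u^2}{2u}+\frac{Dy_v^2}{2(s-v)}.$$
A corner $y\in\{-\sigma,\sigma\}^r$ defines a cut. At the corners, $g$ therefore equals a constant plus $2\sigma^2$ times the size of the cut, with error at most $3r^3\sigma^3\leq\sigma^2/50$.

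Add the random current status observations of Proposition~\ref{pin}, with $\epsilon=\sigma^2/3$. Call the data {\it good} if the event above and the conclusion of that proposition both hold. This has probability at least $0.9$. Given an $\epsilon$-maximizer $F$ for good data, start at $\bar F$ and move each free coordinate in turn to the better of its two extreme values. By convexity, we reach a corner with $g\geq\max_{\mathcal B}g-\sigma^2$. Such a corner defines a maximum cut.

Let $n_0$ be the size of this experiment. Place $R$ independent copies on consecutive disjoint ranges of cells, each of true mass $1/R$, and confine every window to the range of its copy. The log-likelihood is a sum of $R$ terms, each depending only on the conditional distribution on one range. These terms can be maximized separately. Choose $R$, polynomial in $r$, so that $(Rn_0)^{1-\gamma}\leq R\epsilon/4$.

An $n^{1-\gamma}$-maximizer then gives an $\epsilon$-maximizer in at least three quarters of the copies. By Markov's inequality, at least half of the copies are good with probability at least $0.8$. So with probability at least $0.3$, the largest of the $R$ cuts obtained is a maximum cut. The size of a cut can be checked, and hence ${\rm NP}={\rm RP}$.
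\end{proof}

\section{An Algorithm for Arbitrary Data}
The ratios in (\ref{llike}) are unchanged by increasing affine maps of $F$. Maximizing $l$ thus amounts to placing $m+1$ ordered points on a line. We do so by repeated halving, while keeping only coarse information about each half. Assume that $n$ is large. In this section,
$$\delta=\lceil\log n\rceil^{-3},\qquad\beta=2+\delta,$$
and $K=2^q$ is a power of two within a factor two of $\log n/\log\log n$. In particular, $\delta\leq1/K$.

\subsection{Placements and Scores}
For integers $0\leq u<v$, let $h=h(u,v)$ be the least integer with $\lfloor u/2^h\rfloor=\lfloor v/2^h\rfloor$. Put
$$t=(v-u)/2^h\in(0,1),\qquad k=k(u,v)=\lfloor Kv/2^h\rfloor-\lfloor Ku/2^h\rfloor,$$
so that $|t-k/K|<1/K$. The pair $(h,k)$ describes $v-u$ poorly when $u$ and $v$ are very close to the midpoint of their common dyadic block. We correct this by opening a small gap at every midpoint. Let $\phi(u)$ be the number obtained by reading the binary digits of $u$ in base $\beta$.

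Write $t=\sum_{i=1}^he_i2^{-i}$, where the $e_i\in\{0,\pm1\}$ are the differences of the digits and $e_1=1$. Then $\beta^{-h}\{\phi(v)-\phi(u)\}=\sum_ie_i\beta^{-i}$. This differs from $t$ by at most $\sum_{i\geq1}(2^{-i}-\beta^{-i})\leq\delta$. It is also at least $\beta^{-1}-\sum_{i\geq2}\beta^{-i}\geq\delta/3$. Hence
\begin{equation}
\label{bounds}
\beta^hV_k\leq\phi(v)-\phi(u)\leq\beta^hU_k,\qquad V_k=\max\Big\{\frac{k-2}{K},\frac{\delta}{3}\Big\},\quad U_k=\frac{k+2}{K}.
\end{equation}
Both $U_k$ and $V_k$ lie in $[\delta/3,2]$.

Let $\mu=m^{-1}(2nm)^{-m}$, and let $L=O(n\log n)$ be the least integer with $2^{L-2}\geq2n/\mu$. A {\it placement} is a sequence of integers $0\leq x_0<\cdots<x_m<2^L$. It defines the distribution with $p_j\propto\phi(x_j)-\phi(x_{j-1})$. By (\ref{bounds}), the log-likelihood of this distribution is at least the {\it score}
\begin{equation}
\label{score}
S(x)=\sum_{i=1}^n\log\Big(\beta^{h(x_{a_i},x_{b_i})}V_{k(x_{a_i},x_{b_i})}\Big)-\sum_{i=1}^n\log\Big(\beta^{h(x_{c_i},x_{d_i})}U_{k(x_{c_i},x_{d_i})}\Big).
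\end{equation}

\begin{proposition}
\label{shift}
Some placement has $S(x)\geq l^*-O\big(n(\log\log n)^2/\log n\big)$.
\end{proposition}
\begin{proof}
Take $F$ from Proposition~\ref{range} with $\epsilon=1$. Put $x_j=\lfloor2^{L-2}F_j\rfloor+Z$, where $Z$ is uniform on $\{0,\ldots,2^{L-1}-1\}$. Rounding changes each difference by a relative amount at most $1/(2n)$. So the value $l_1$ of (\ref{llike}), with $x$ in place of $F$, is at least $l^*-3$. It does not depend on $Z$.

Consider a pair $(u,v)$ of the placed points. For $h(u,v)$ to equal a given $h$, the interval $(u,v]$ must contain a multiple of $2^{h-1}$. Thus each possible value $t=(v-u)/2^h$ has probability at most $2t$. These values lie in a geometric progression with ratio two. It follows that $E\log(1/t)=O(1)$.

We next bound $E\log(t/V_k)$ and $E\log(U_k/t)$, using $V_k\geq t-3/K$ and $U_k\leq t+3/K$. If $t\geq6/K$, both logarithms are at most $6/(Kt)$. There are at most $q$ such values, and they contribute at most $12q/K$. The values $t<6/K$ have total probability at most $24/K$. For these we use $\log(t/V_k)\leq\log(3/\delta)$ and $\log(U_k/t)\leq\log\{9/(Kt)\}$, noting that
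$$\sum_{t<6/K}2t\log\{9/(Kt)\}=O(1/K).$$
Both expectations are therefore at most $O(K^{-1}\log(1/\delta))$.

Mark the quantities belonging to a unit's denominator with a prime. Then
$$l_1-S(x)=\sum_i\Big\{\log\frac{t_i}{V_{k_i}}+\log\frac{U_{k'_i}}{t'_i}\Big\}+\log(\beta/2)\sum_i(h'_i-h_i).$$
Since $t_i<1$, we have $\log2\cdot\sum_i(h'_i-h_i)\leq-l_1+\sum_i\log(1/t'_i)$. The right side has expectation $O(n\log n)$. Hence
$$l_1-E\,S(x)\leq O\big(nK^{-1}\log(1/\delta)+\delta n\log n\big)=O\big(n(\log\log n)^2/\log n\big),$$
and some value of $Z$ gives the required placement.
\end{proof}

\subsection{The Dynamic Program}
A {\it run} is a possibly empty set of consecutive indices in $\{0,\ldots,m\}$. A {\it partial placement} of height $h$ is a strictly increasing map from a run $I$ to $\{0,\ldots,2^h-1\}$. Its score is the sum of those terms of (\ref{score}) whose two indices both lie in $I$.

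Give index $j$ a weight $\omega_j$, equal to the number of the $4n$ entries $a_i,b_i,c_i,d_i$ that equal $j$. For $1\leq k<K$, let $W_k^-$ be the total weight of the indices placed below the threshold $k2^h/K$, and let $W_k^+$ be the weight of the rest of $I$. These numbers form the {\it profile}. Two partial placements of the same run and height are {\it similar} if each pair of corresponding profile entries are both zero, or are both positive and have the same value of $\lfloor\log_{1+\delta}(\cdot)\rfloor$.

\paragraph{\it Algorithm 2}
\begin{description}
\item[Step 1] For each run $I$, let the list $\mathcal A(0,I)$ hold the unique partial placement of height zero if $|I|\leq1$. Otherwise let it be empty.
\item[Step 2] For $h=1,\ldots,L$ and each run $I$, consider every split of $I$ into a left run $I'$ and a right run $I''$. Join each member of $\mathcal A(h-1,I')$ to each member of $\mathcal A(h-1,I'')$, shifting the latter by $2^{h-1}$. Form $\mathcal A(h,I)$ by keeping one result of highest score from each similarity class.
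\item[Step 3] Return the distribution defined by a member of $\mathcal A(L,\{0,\ldots,m\})$ of highest score.
\end{description}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Each list has at most
$$\{O(\delta^{-1}\log n)\}^{2K}=\exp\{O(K\log\log n)\}=n^{O(1)}$$
members, and there are $O(Lm^2)$ lists. Scores are logarithms of rational numbers of polynomial length, and can be compared exactly. Thus Algorithm~2 runs in polynomial time.

Fix the placement $x^*$ of Proposition~\ref{shift}. A dyadic block $J\subset[0,2^L)$ of length $2^h\geq1$ contains the points of some run $I_J$. After translation, they form a partial placement $x^*_J$ of height $h$. Denote its profile by $W_k^\pm(J)$, and put
$$\varepsilon_J=2q\delta\log(6/\delta)\sum_{k=1}^{K-1}\min\{W_k^-(J),W_k^+(J)\}.$$
Let $2^{\nu(k)}$ be the denominator of $k/K$ in lowest terms, so that $1\leq\nu(k)\leq q$. We claim that $\mathcal A(h,I_J)$ has a member with two properties.
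\begin{enumerate}
\item[(a)] Its entries $W_k^\pm$ are within a factor $(1+\delta)^{\nu(k)}$ of $W_k^\pm(J)$.
\item[(b)] Its score is at least $S(x_J^*)-\sum_{J'\subseteq J}\varepsilon_{J'}$, the sum being over dyadic blocks.
\end{enumerate}

This is clear for $h=0$. For $h\geq1$, join the members supplied by induction for the two halves of $J$. The middle threshold $k=K/2$ has the correct profile entries. Any other threshold is a threshold of one half, where its value of $\nu$ is $\nu(k)-1$. Its entries are those for that half, with the total weight of the other half added to one of them. So the joined placement satisfies (a) with exponent $\nu(k)-1$.

Now compare the joined placement with $x_J^*$. Both are increasing. Hence the indices that they put on different sides of threshold $k$ have total weight
$$|W_k^--W_k^-(J)|=|W_k^+-W_k^+(J)|\leq2q\delta\min\{W_k^-(J),W_k^+(J)\},$$
where we have used $(1+\delta)^q\leq1+2q\delta$. Consider a term of (\ref{score}) with one index in each half. It has the same $h$ in both placements. It also has the same $k$, unless one of its indices changes sides at some threshold, in which case the term changes by at most $\log(6/\delta)$. These terms therefore lose at most $\varepsilon_J$ in total. The terms within each half are covered by induction, so the joined placement satisfies (b). The member that Step~2 keeps from its class has at least the same score, and profile entries within a further factor $1+\delta$. This proves the claim.

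It remains to bound $\sum_J\varepsilon_J$. The thresholds cut $J$ into $K$ pieces. Call a piece {\it light} if it carries at most half the weight of $J$ under $x^*$. The lighter side of any threshold consists of light pieces. Thus each minimum in $\varepsilon_J$ is at most the total weight of the light pieces.

Fix an index $j$ with $\omega_j\geq1$. Let $w_h$ be the weight of the dyadic block of length $2^h$ containing $x_j^*$, with $w_h=\omega_j$ for $h\leq0$. At height $h$, the index lies in a light piece only if $w_h/w_{h-q}\geq2$. All these ratios are at least one, and by telescoping their product over $1\leq h\leq L$ is at most $(4n)^q$. So $j$ lies in a light piece at no more than $q\log_2(4n)$ heights. As $\sum_j\omega_j=4n$,
$$\sum_J\varepsilon_J\leq8nKq^2\delta\log(6/\delta)\log_2(4n)=O\big(n(\log\log n)^2/\log n\big).$$
The log-likelihood of the output is at least its score. The theorem now follows from (b), with $J=[0,2^L)$, and Proposition~\ref{shift}.
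\end{proof}

\section{Discussion}
We have classified all censoring and truncation designs according to the difficulty of maximizing Turnbull's likelihood. The easy designs go well beyond the concave ones. Apart from the degenerate case E4, they are the designs for which we found the log-likelihood to be supermodular in the distribution function, the hazards, or the reverse-time hazards. For the hard designs, no modification of EM or of the cocktail algorithm can guarantee a near-maximum in polynomial time, unless ${\rm P}={\rm NP}$. Algorithm~2 nevertheless brings $l/n$ within $o(1)$ of its supremum, which is the accuracy required in Wald-type consistency proofs.

Our results concern what is computable in polynomial time. The algorithms have not been implemented, and Algorithm~2 is too slow for practical use as stated. Under E1 the objective is a sum of terms in at most two coordinates, so the minimum cut methods of Ishikawa (2003) may lead to a practical version of Algorithm~1. A coarse grid solution could then serve as a starting value for EM.

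Several questions remain. We do not know whether the dependence on $1/\epsilon$ in Theorem~\ref{main}(i) can be made logarithmic, or which power of $\log n$ is optimal in parts (ii) and (iii). Also, the experiments in Theorem~\ref{model} vary with $n$. It would be useful to know whether local ascent finds the NPMLE with high probability when windows and inspection times are drawn from a fixed smooth distribution.

\appendix
\section*{Appendix A: Proofs of Propositions~\ref{range} and~\ref{super}}
\begin{proof}[Proof of Proposition~\ref{range}]
By continuity, there is an $\epsilon/2$-maximizer $\mathbf p$ with positive entries. Sort them as $p_{(1)}\geq\cdots\geq p_{(m)}$, and put $R=2nm/\epsilon$. Define new masses for the same cells by
$$p'_{(1)}=p_{(1)},\qquad p'_{(k+1)}/p'_{(k)}=\max\{p_{(k+1)}/p_{(k)},\ 1/R\}.$$
The multiplier $\alpha_j=p'_j/p_j$ is nondecreasing along the sorted order.

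Fix a unit, and let $j$ be the first cell of its window in this order. The unit's numerator is multiplied by at least $\alpha_j$. Every cell $k$ of the window satisfies either $\alpha_k=\alpha_j$ or $p'_k\leq p'_j/R$. So the denominator is multiplied by at most $\alpha_j(1+m/R)$. The total loss in $l$ is therefore at most $nm/R=\epsilon/2$. Normalizing $\mathbf p'$ does not change the ratios, and it leaves every mass at least $m^{-1}R^{-m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{super}]
We use the following theorem of Schrijver (2000), stated there for minimizing submodular functions. Consider a family of subsets of a finite set $V$ that is closed under union and intersection. Suppose we know its smallest and largest members and, for each element of the largest, the smallest member containing that element. Then a rational-valued supermodular function on the family, given by an oracle, can be maximized in time polynomial in $|V|$ and the length of its values.

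Let $V=\{1,\ldots,m-1\}\times\mathcal G$, and identify $x\in\mathcal L$ with the set $X=\{(j,s)\in V:\ s\leq x_j\}$. This turns $\vee$ and $\wedge$ into union and intersection. The required smallest and largest members are explicit for both choices of $\mathcal L$.

The values of $g$ need not be rational. Let $\tilde g$ be a rational approximation with error at most $\zeta=\epsilon/(4|V|^2)$. It violates the supermodular inequality by at most $4\zeta$, and not at all for nested sets. For sets that are not nested,
$$|X\cup Y|^2+|X\cap Y|^2-|X|^2-|Y|^2=2\,|X\setminus Y|\,|Y\setminus X|\geq2.$$
Hence $\tilde g(X)+2\zeta|X|^2$ is supermodular. Its maximizer maximizes $g$ to within $2\zeta+2\zeta|V|^2\leq\epsilon$.
\end{proof}

\section*{References}
\begin{description}
\item Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. {\it J. ACM} 45, 753--782.
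\item Bach, F. (2019). Submodular functions: from discrete to continuous domains. {\it Math. Program.} 175, 419--459.
\item Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. {\it J. Amer. Statist. Assoc.} 94, 824--834.
\item Frydman, H. (1994). A note on nonparametric estimation of the distribution function from interval-censored and truncated observations. {\it J. Roy. Statist. Soc. B} 56, 71--74.
\item Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. {\it Theoret. Comput. Sci.} 1, 237--267.
\item Hudgens, M. G. (2005). On nonparametric maximum likelihood estimation with interval censoring and left truncation. {\it J. Roy. Statist. Soc. B} 67, 573--587.
\item Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. {\it J. ACM} 22, 463--468.
\item Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? {\it J. Comput. System Sci.} 63, 512--530.
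\item Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. {\it IEEE Trans. Pattern Anal. Mach. Intell.} 25, 1333--1336.
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In {\it Complexity of Computer Computations}, Plenum, 85--103.
\item Pan, W. and Chappell, R. (1998). Computation of the NPMLE of distribution functions for interval censored and truncated data with applications to the Cox model. {\it Comput. Statist. Data Anal.} 28, 33--50.
\item Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. {\it J. Combin. Theory B} 80, 346--355.
\item Tosh, C. and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. {\it J. Mach. Learn. Res.} 18(175), 1--11.
\item Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. {\it J. Roy. Statist. Soc. B} 38, 290--295.
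\item Wellner, J. A. and Zhan, Y. (1997). A hybrid algorithm for computation of the nonparametric maximum likelihood estimator from censored data. {\it J. Amer. Statist. Assoc.} 92, 945--959.
\item Xiao, J. and Hudgens, M. G. (2019). On nonparametric maximum likelihood estimation with double truncation. {\it Biometrika} 106, 989--996.
\item Yu, Y. (2010). Improved EM for mixture proportions with applications to nonparametric ML estimation for censored data. arXiv:1002.3640.
\end{description}

\end{document}
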